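# A Short Proof of the Hierarchy of Lower Bounds for the Facility Location Problem with Clients' Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract**—The uncapacitated facility location problem in which every client uses its most preferred open facility is considered. For strict preferences, Vasil'ev, Klimentova, and Kochetov compared eight linear programming bounds and showed that their set packing bound dominates the other seven. A short self-contained proof of the entire comparison is given. It uses no induction on the number of clients, no analysis of optimal solutions of an extended integer program, and no equivalence with the problem on a pair of matrices. An instance with four facilities and three clients shows that the two bounds based on cliques can strictly exceed the other six.

**Keywords:** facility location, clients' preferences, valid inequalities, clique inequalities, lower bounds.

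## INTRODUCTION

A planner who opens facilities may be unable to dictate how they are used. In the location problem with clients' preferences, each client goes to the open facility that it ranks highest, while the planner pays for both opening and service. Exact methods for minimizing this cost rely on lower bounds from linear relaxations.

The model is due to Hanjoul and Peeters [1]. In [2], it was reduced to the problem on a pair of matrices, which led in [3, 4] to a relaxation with additional variables. In [5], the relaxation in the original variables was strengthened by inequalities that involve several clients.

In [6], Vasil'ev, Klimentova, and Kochetov combined these two approaches with the clique inequalities for set packing [7]. Their main result is that the resulting bound dominates the earlier ones. A branch-and-cut method was subsequently developed in [8], and facets were studied in [9]; see [10] for a recent account of this literature.

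The proof in [6], which is the only proof of the whole comparison known to us, has two substantial steps.

- The first [6, Theorem 2 and Corollary 1] relies on the equivalence of an extended integer program with the location problem. It shows by contradiction that certain constraints are tight at an optimum and then eliminates the additional variables.
- The second [6, Theorem 3] is an induction on the number of clients, with three families of auxiliary vertex sets and two cases in the induction step.

In this paper, the same result is proved without these constructions. The inequalities of the first step say only that a client does not settle for a worse facility when another client is using a better one. The extended relaxation is handled by one identity between objective functions. The induction is replaced by the observation that any two variables of a many-client inequality occur together in a two-client inequality.

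All the formulations and bounds are taken from [1, 3–6]. The substitution and the rearrangement of sums in our Corollary 1, and the set inclusions in our Theorem 3, also occur inside the longer arguments of [6]. Our contribution is to show that the machinery around them can be removed. We have not examined the full texts of [8, 9], and we claim no novelty for any individual inequality.

Section 1 fixes the model. Section 2 treats the six bounds that do not use cliques. Section 3 introduces the two clique bounds, completes the proof of the main result (Theorem 4), and gives the example.

## 1. STATEMENT OF THE PROBLEM

Let $I$ and $J$ be finite nonempty sets of facilities and clients. Opening facility $i$ costs $f_i\ge0$, and serving client $j$ from it costs $c_{ij}\ge0$. The 0–1 variables $y_i$ and $x_{ij}$ record these two decisions, so the total cost is

$$F(x,y)=\sum_{i\in I}\sum_{j\in J}c_{ij}x_{ij}+\sum_{i\in I}f_iy_i. \tag{1}$$

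The planner opens a nonempty set of facilities. Each client $j$ then selects an open facility $i$ with the smallest value of a given score $g_{ij}$. Ties are resolved so as to minimize $F$ in the *cooperative* setting and to maximize it in the *anticooperative* setting. For completeness, we recall from [6] how ties are removed.

**Theorem 1.** *In either setting, the scores can be replaced by strict preference orders without changing the cost of any nonempty set of open facilities.*

**Proof.** Let client $j$ rank the facilities lexicographically by $(g_{ij},c_{ij},i)$ in the first setting and by $(g_{ij},-c_{ij},i)$ in the second. Among the open facilities with the smallest score, it then selects a cheapest or a most expensive one, respectively. Since (1) is additive over the clients, this is the required choice. ∎

From now on, preferences are strict. Let $S_{ij}$ be the set of facilities that client $j$ ranks above $i$, and let $T_{ij}$ be the set of those ranked below $i$. Put

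$$A_{ij}=S_{ij}\cup\{i\}=I\setminus T_{ij},\qquad x_j(B)=\sum_{k\in B}x_{kj}\quad(B\subseteq I).$$

Unless restricted, $i,k$ range over $I$ and $j,h$ range over $J$. The problem is to minimize $F$ over the set $X$ of 0–1 solutions of

$$x_j(I)=1,\qquad 0\le x_{ij}\le y_i, \tag{2}$$

$$y_i+x_{kj}\le1,\qquad k\in T_{ij}. \tag{3}$$

Indeed, (2) assigns each client to one open facility, and (3) makes it the client's best open facility. Denote the minimum by $\mathrm{Opt}$.

Client $j$ prefers every member of $A_{ij}$ to every member of $T_{ij}$. Hence, at each point of $X$,

$$x_j(T_{ij})=1\quad\Longrightarrow\quad\text{all facilities in }A_{ij}\text{ are closed.} \tag{4}$$

## 2. STRENGTHENING THE FORMULATION

A linear inequality is *valid* if it holds on $X$ or, equivalently, on the convex hull of $X$. All the bounds $LB_r$ below are minima over real variables. The first of them, $LB_1$, is the minimum of $F$ subject to (2) and (3).

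### 2.1. Known Valid Inequalities

The one-client inequalities of [1] are

$$y_i+x_j(T_{ij})\le1. \tag{5}$$

Three further families come from [5]. The two-client inequalities are

$$C(i,j,h):\qquad y_i+x_j(T_{ij})+x_h(T_{ih}\cap S_{ij})\le1. \tag{6}$$

Note that $C(i,j,j)$ is (5). For any $s\ge1$ and $j_1,\dots,j_s\in J$, the many-client inequality is

$$y_i+\sum_{t=1}^{s}x_{j_t}(B_t)\le1,\qquad\text{where }B_t=T_{ij_t}\cap\bigcap_{q<t}S_{ij_q}. \tag{7}$$

In particular, $B_1=T_{ij_1}$. The last family is

$$x_{ij}\le x_{ih}\qquad\text{whenever }S_{ih}\subseteq S_{ij}. \tag{8}$$

Inequality (5) is valid by (4). In (6), if $x_j(T_{ij})=1$, then the other two terms vanish by (4); if $x_j(T_{ij})=0$, then (5) for client $h$ applies. In (8), if $x_{ij}=1$, then $i$ is open and all of $S_{ih}\subseteq S_{ij}$ is closed, so $x_{ih}=1$. The validity of (7) is not assumed; it will follow from Theorem 3.

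The next three bounds are the minima of $F$ subject to (2) and the following constraints:

- $LB_2$: inequalities (5);
- $LB_3$: inequalities (8) and those inequalities (7) for which $T_{ij_1},\dots,T_{ij_s}$ are pairwise disjoint;
- $LB_4$: inequalities (8) and all inequalities (7).

The case $s=1$ of (7) is (5), and (5) implies (3) for $x\ge0$. Therefore,

$$LB_1\le LB_2\le LB_3\le LB_4. \tag{9}$$

### 2.2. The Bound from the Problem on a Pair of Matrices

Let $\delta_{ij}=\max\{0,c_{ij}-c_{i^+j}\}$, where $i^+$ immediately follows $i$ in the ranking of client $j$. If $i$ is ranked last, let $\delta_{ij}=0$. Put

$$L_j=\{i:\delta_{ij}>0\},\qquad b_{kj}=c_{kj}+\sum_{i\in S_{kj}}\delta_{ij}.$$

The bound $LB_5$ of [3, 4] is the minimum of

$$\Phi(x,y,v)=\sum_{k\in I}\sum_{j\in J}b_{kj}x_{kj}+\sum_{i\in I}f_iy_i+\sum_{j\in J}\sum_{i\in L_j}\delta_{ij}(v_{ij}-1)$$

subject to (2), (5), and

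$$v_{ij}\ge x_h(A_{ij}),\qquad j,h\in J,\quad i\in L_j. \tag{10}$$

This is program (21)–(25) of [6], indexed by facilities instead of ranks. If $i$ is the $l$th choice of client $j$, then $\delta_{ij}$ and $v_{ij}$ are written there as $-\Delta_l^j$ and $v_l^j$.

The bound $LB_6$ of [6] is the minimum of $F$ subject to (2), (5), and

$$x_j(T_{ij})+x_h(A_{ij})\le1,\qquad j\ne h,\quad i\in L_j. \tag{11}$$

**Theorem 2.** *Inequalities (11) are valid.*

**Proof.** On $X$, each of the two terms is 0 or 1. If the first is 1, then the second is 0 by (4). ∎

**Corollary 1.** *We have $LB_2\le LB_5\le LB_6\le\mathrm{Opt}$.*

**Proof.** The last inequality follows from the validity of (5) and (11). Since $i\in S_{kj}$ means $k\in T_{ij}$, we have

$$\sum_{k\in I}(b_{kj}-c_{kj})x_{kj}=\sum_{i\in L_j}\delta_{ij}\,x_j(T_{ij}).$$

Under (2), $x_j(T_{ij})=1-x_j(A_{ij})$, and so

$$\Phi(x,y,v)=F(x,y)+\sum_{j\in J}\sum_{i\in L_j}\delta_{ij}\bigl(v_{ij}-x_j(A_{ij})\bigr). \tag{12}$$

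Constraints (10) with $h=j$ give $\Phi\ge F$, whence $LB_2\le LB_5$. Given a point feasible for $LB_6$, set $v_{ij}=x_j(A_{ij})$. Then (10) follows from (11), and $\Phi=F$ by (12). Thus, $LB_5\le LB_6$. ∎

## 3. CLIQUE INEQUALITIES

Consider a system in which every row says that a sum of distinct variables is at most 1. Its *graph* has the variables as vertices, two of them being adjacent when they occur in a common row. A set $K$ of pairwise adjacent variables gives the *clique inequality* $\sum_{z\in K}z\le1$ (see [7]). Each row is itself a clique inequality. Every 0–1 solution of the system satisfies all clique inequalities, because two variables equal to 1 cannot share a row.

Following [6], let $G_7$ be the graph of system (6). Let $G_8$ be the graph of the system consisting of (5), (6), (11), and

$$x_j(I)\le1,\qquad x_{ij}+y_i'\le1. \tag{13}$$

Here, $y_i'$ is a separate vertex whose value is $1-y_i$. For $r=7,8$, the bound $LB_r$ is the minimum of $F$ subject to (2), (8), and all clique inequalities of $G_r$.

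**Theorem 3.** *Every inequality (7) is a clique inequality of $G_7$. Hence, $LB_4\le LB_7$.*

**Proof.** For $s=1$, inequality (7) is the row $C(i,j_1,j_1)$. Let $s\ge2$. For $q<t$, we have by definition

$$B_q\subseteq T_{ij_q},\qquad B_t\subseteq T_{ij_t}\cap S_{ij_q}.$$

Thus, $B_q\cap B_t=\varnothing$, and no variable is repeated in (7). Any two variables of (7) occur in $y_i+x_{j_q}(B_q)+x_{j_t}(B_t)$ for some $q<t$. By the same inclusions, both occur in the row $C(i,j_q,j_t)$, so they are adjacent. ∎

We now obtain the main result of [6].

**Theorem 4.** *For every instance with strict preferences,*

$$LB_1\le LB_2\le LB_3\le LB_4\le LB_7\le LB_8\le\mathrm{Opt},$$

$$LB_2\le LB_5\le LB_6\le LB_8.$$

*In particular, if $\mathrm{Opt}>0$, then $r=8$ minimizes the integrality gap $(\mathrm{Opt}-LB_r)/\mathrm{Opt}$.*

**Proof.** By (9), Corollary 1, and Theorem 3, only the relations involving $LB_8$ remain. Since $G_7$ is a subgraph of $G_8$, we have $LB_7\le LB_8$. Since (5) and (11) are among the rows defining $G_8$, we have $LB_6\le LB_8$. Finally, a point of $X$ satisfies (5), (6), (8), and (11) by Section 2, and it satisfies (13) by (2). Being a 0–1 point, it also satisfies the clique inequalities of $G_8$. Hence, $LB_8\le\mathrm{Opt}$. ∎

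The proof of Theorem 3 examines each pair of clients separately. This suggests looking for cliques in which the clients form a cycle instead of a sequence. The following example, which is not needed for Theorem 4, shows that such cliques can give a strict improvement.

**Example.** Let $I=\{0,1,2,3\}$ and $J=\{1,2,3\}$. The rankings of clients 1, 2, and 3, from best to worst, are

$$(2,0,1,3),\qquad(3,0,2,1),\qquad(1,0,3,2).$$

Take $f_i=0$, $c_{jj}=0$, and $c_{ij}=1$ for $i\ne j$. Under (2), $F=3-x_{11}-x_{22}-x_{33}$. The rows $C(0,1,2)$, $C(0,2,3)$, and $C(0,3,1)$ make $\{x_{11},x_{22},x_{33}\}$ a clique of $G_7$, so $LB_7\ge2$. Opening facility 1 alone costs 2. Thus, $LB_7=LB_8=\mathrm{Opt}=2$.

Now set $y_0=0$ and $y_1=y_2=y_3=1/2$, and split each client equally between its first and third choices. This point satisfies (2) and has $F=3/2$. We check that it is feasible for $LB_4$ and $LB_6$.

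- A violation of (7), which includes (5), requires three positive variables. A first choice of $j$ never lies in $T_{ij}$, so the only positive $x$-variables that can occur are the $x_{jj}$. For $i\ne0$, only the client whose first choice is $i$ has $j\in T_{ij}$, which gives at most two positive variables, counting $y_i$. For $i=0$, we have $y_0=0$, and $x_{jj}$ can occur only for $j$ in the two-element set $\{j_1\}\cup S_{0j_1}$.
- Both sides of (8) vanish for $i=0$. For $i\ne0$, the right side is $1/2$ unless $h$ ranks $i$ last. In that case, $S_{ih}\subseteq S_{ij}$ forces $j$ to rank $i$ last too, and both sides vanish.
- In (11), we have $L_j=\{0\}$, $x_j(T_{0j})=1/2$, and $x_h(A_{0j})\le\sum_{k\in A_{0j}}y_k=1/2$.

By Theorem 4, each of $LB_1,\dots,LB_6$ is therefore at most $3/2$.

## CONCLUSIONS

The comparison of the eight bounds in [6] follows from three elementary facts: implication (4), identity (12), and the covering of every pair of variables in (7) by a row of (6). By Theorem 1, it applies to the cooperative and anticooperative settings once ties are broken. Each comparison leaves the point $(x,y)$ unchanged. Theorem 4 therefore remains true if the constraint $\sum_{i\in I}y_i=p$, with an integer $1\le p\le|I|$, is added to the problem and to all eight relaxations.
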